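\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\intd}{\mathrm{d}}
\DeclareMathOperator{\runs}{runs}

\begin{document}

\title{How Much Can Dependent Service Times Change the Loss Ratio of a Finite Queue with Poisson Input?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the loss ratio of the $M/SM/1/b$ queue with that of the $M/G/1/b$ queue which has the same marginal service distribution.
The largest factor by which the second can underestimate the first is found exactly.
It grows like $\frac e2(b-1)!$ and is no smaller for uncorrelated service times.
The largest factor of overestimation is $b!/(\log b+1+\log\log2+o(1))^b$.
Both are approached in light traffic.
At a fixed load below one, both factors are exponential in $b$.
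We find the exponential rate and, outside a countable set of loads, the powers of $b$ which accompany it.
The upper bounds hold for all stationary ergodic service times independent of the arrivals.
\end{abstract}

\section{Introduction}
When a buffer holds a fixed number of packets, dependence between packet lengths becomes dependence between service times.
This led Rusek and Papir~\cite{RP} to the $M/SM/1/b$ queue, for which they found the transform of the queue length when the transition matrix is nonsingular.
In~\cite{RJP} a semi-Markov service model was found to match trace-driven simulations much better than a model with independent service times.
The effect of autocorrelation on queues had earlier been studied by simulation, see e.g.~\cite{LMT}.

The theoretical comparisons known to us are orderings.
For independent service times the loss ratio is monotone in the convex order~\cite{Miy,MS}.
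For dependent input, Shioda and Ishii~\cite{SI} proved that the work lost in a finite buffer is monotone in the directionally convex order.
Such results give the sign of the error made by ignoring certain kinds of dependence.
We know of no earlier result on how large this error can be over all marginals and all kinds of dependence.

In this paper we determine that size.
Let $L$ be the true loss ratio, and let $L^\circ$ be the loss ratio computed as if the service times were independent.
For every capacity $b\ge3$ the best constants in
\[
L^\circ/V_b\le L\le U_b\,L^\circ
\]
satisfy $V_b\le U_b<\infty$, and as $b\to\infty$,
\[
U_b\sim\frac e2\,(b-1)!,\qquad V_b=\frac{b!}{(\log b+1+\log\log2+o(1))^b}.
\]
The constant $U_b$ is the supremum of an explicit function of one variable.
It is approached by two-state chains, and also by service times whose autocorrelation is zero at every nonzero lag.
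A test of the autocorrelation therefore does not improve the worst-case guarantee against underestimating the losses.
The extremal examples have small load, so we also treat a fixed load $\rho<1$.

Section~\ref{sec:model} defines the system and the two factors.
Section~\ref{sec:result} contains the theorems and their proofs, and Section~\ref{sec:cons} lists what remains open.

\section{Queue Model}\label{sec:model}
A single server is fed by a Poisson process, and the unit of time is chosen so that its rate is $1$.
The system is initially empty and holds at most $b$ packets, including the one in service.
We take $b\ge3$, since for $b\le2$ the loss ratio depends on the marginal only, and we put $K=b-2$.

The $n$th service lasts $S_n\ge0$.
The sequence $(S_n)$ is stationary, ergodic and independent of the arrivals, with mean $\rho\in(0,\infty)$.
As in~\cite{RP}, it advances at service completions only, so a lost packet does not use up a term.
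The $M/SM/1/b$ queue is the case in which $S_n$ has distribution $F_{J_n}$, where $(J_n)$ is a stationary finite Markov chain with an irreducible transition matrix $\bm T$.
A periodic sequence with a uniformly random phase is of this type, and its $\bm T$ is a permutation matrix, hence nonsingular.

We write $S$ for a generic service time, $\Sigma_k=S_1+\dots+S_k$, and $N(x)$ for a Poisson variable with mean $x$.
Given the service times, the numbers $A_n$ of arrivals during the services are independent and distributed as $N(S_n)$.
Let $Y_n$ be the number of packets waiting when service $n+1$ starts.
Then $Y_0=0$ and
\begin{equation}\label{eq:rec}
Y_n=Y_{n-1}+A_n-1-X_n+I_n\in\{0,\dots,K\},
\end{equation}
where $X_n=(Y_{n-1}+A_n-1-K)^+$ is the number of packets lost during service $n$, and $I_n=(1-Y_{n-1}-A_n)^+$ indicates that an idle period follows it.

Put $\Lambda_n=X_1+\dots+X_n$.
The number of losses per service is $\ell=\lim\Lambda_n/n$, a limit which is justified below.
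The loss ratio is $L=\ell/(1+\ell)$.
The same quantities for i.i.d.\ service times distributed as $S$ are denoted by $\ell^\circ$ and $L^\circ$.
We study
\[
U_b=\sup\frac{L}{L^\circ},\qquad V_b=\sup\frac{L^\circ}{L},
\]
where the suprema run over all service sequences.
When the load is fixed at $\rho$, we write $U_b(\rho)$ and $V_b(\rho)$.

\section{Main Results}\label{sec:result}
\subsection{Notation and auxiliary facts}
Let $d_b(x)$ be the value of $\ell$ when every service lasts $x$, and let
\[
h_b(x)=\E\,(N(x)-b+1)^+
\]
be the mean loss during one such service which starts with nobody waiting.
For an integer $n\ge0$, the function $x\mapsto\E(N(x)-n)^+$ has derivative $\Pb(N(x)\ge n)$, so it is increasing and convex.
Since $(N-n+1)^+\le\binom Nn$ for $n\ge1$, we also have
\begin{equation}\label{eq:poi}
e^{-x}\frac{x^n}{n!}\le\E(N(x)-n+1)^+\le\frac{x^n}{n!}.
\end{equation}

The three lemmas below adapt known tools.
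The first is a discrete form of the variational description of truncated variation~\cite{Loc}; see also~\cite{KMS} for convexity of losses in fluid buffers.
Put $P_k=\sum_{i\le k}(A_i-1)$, and let $\runs(B)$ be the number of maximal blocks of consecutive integers in a set $B$.

\begin{lem}\label{lem:path}
On every sample path,
\begin{align}
\Lambda_n&=\max_{B\subseteq\{1,\dots,n\}}\Big(\sum_{k\in B}(A_k-1)-K\runs(B)\Big)\label{eq:max}\\
&=\min\Big\{\sum_{k=1}^n(\gamma_k-\gamma_{k-1})^+:\ P_k-K\le\gamma_k\le P_k,\ 0\le k\le n\Big\}.\label{eq:min}
\end{align}
\end{lem}
\begin{proof}
The choice $\gamma_k=P_k-Y_k$ has increments $X_k-I_k$, and $X_kI_k=0$, so the minimum is at most $\Lambda_n$.
For a feasible $\gamma$ and a run $\{i+1,\dots,j\}$ we have $P_j-P_i-K\le\gamma_j-\gamma_i$, so the maximum is at most the minimum.

Now delete the indices with $I_k>0$.
From each remaining block which contains a loss, keep the initial part ending at its last loss.
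Over such a part $Y$ moves from $0$ to $K$, so by \eqref{eq:rec} the loss in it is $\sum(A_k-1)-K$.
These parts contain all the losses, so $\Lambda_n$ is at most the maximum.
\end{proof}

By \eqref{eq:max}, the value of $\Lambda$ for two consecutive segments exceeds the sum of their separate values by an amount in $[0,K]$.
Kingman's theorem thus gives the almost sure limit
\[
\ell=\lim_n\E\Lambda_n/n=\sup_n\E\Lambda_n/n\le\rho .
\]
It also follows that if long stretches of two periodic sequences alternate in fixed proportions, then $\ell$ tends to the weighted mean of their two values as the stretches grow.

Formula \eqref{eq:max} is nondecreasing and $1$-Lipschitz in each $A_k$, so $d_b$ is nondecreasing and $1$-Lipschitz.
For the same reason, replacing $S_n$ by $(1-\varepsilon)S_n+\varepsilon\rho$ changes $\ell$ and $\ell^\circ$ by at most $2\varepsilon\rho$.
The zero service times in our examples are therefore only a convenience.

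Taking $B=\{1,\dots,k\}$ in \eqref{eq:max}, we get for every $k\ge1$
\begin{equation}\label{eq:window}
k\ell\ge\E\,(N(\Sigma_k)-b-k+2)^+\ge\Pb(N(\Sigma_k)\ge b+k-1).
\end{equation}
For the sequence $(x,0,\dots,0)$ with period $s$, every run of an optimal $B$ begins and ends with a service of length $x$.
Summing over all such runs gives
\begin{equation}\label{eq:periodic}
\ell\le\sum_{j\ge1}\E\,\big(N(jx)-(j-1)s-b+1\big)^+ .
\end{equation}

Let $g_n(s_1,\dots,s_n)$ be $\E\Lambda_n$ for given service times.
The supermodularity in the next lemma is close to~\cite{SI}, and the convexity argument is in the spirit of Hajek's multimodularity~\cite{Haj}.

\begin{lem}\label{lem:order}
The function $g_n$ is supermodular and convex. For every service sequence,
\[
\max\{\E h_b(S),\,d_b(\rho)\}\le\ell\le\E d_b(S).
\]
\end{lem}
\begin{proof}
The set function $\runs(B)=\sum_k(1_B(k)-1_B(k-1))^+$ is submodular.
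If $B$ and $B'$ are optimal in \eqref{eq:max} for $A$ and $A'$, use $B\cup B'$ for $A\vee A'$ and $B\cap B'$ for $A\wedge A'$.
This shows that $\Lambda_n$ is supermodular in $A$.
Writing $A_k=N_k(s_k)$ with independent Poisson processes $N_k$, we see that $g_n$ is supermodular.
It is continuous and $0\le g_n\le\sum s_k$.
The Lorentz inequality~\cite{Tch} says that, for given marginals, the mean of such a function is largest under the comonotone coupling.
Hence $\E\Lambda_n\le\E g_n(S,\dots,S)\le n\E d_b(S)$.

The constraints in \eqref{eq:min} are preserved by taking maxima and minima of pairs $(P,\gamma)$, and the objective is submodular in $\gamma$.
So the minimum is submodular in $(P_0,\dots,P_n)$.
It is also unchanged when a constant is added to all the $P_k$.
Substitute $P_k=N(w_k)-k$, where $N$ is now one Poisson process and $0<w_0<\dots<w_n$.
It follows that the smooth function $g_n(w_1-w_0,\dots,w_n-w_{n-1})$ is submodular in $w$.
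Its Hessian has nonpositive off-diagonal entries and zero row sums, so it is positive semidefinite.
Thus $g_n$ is convex, and Jensen's inequality gives $\ell\ge d_b(\rho)$.
The remaining bound is \eqref{eq:window} with $k=1$.
\end{proof}

For the $M/G/1/b$ queue we need the notation
\begin{align*}
q_k&=\Pb(N(S)>k),& Q(n)&=\sum_{k\ge n}q_k=\E(N(S)-n)^+,\\
q(v)&=\sum_{k\ge0}q_kv^k=\int_0^\infty\Pb(S>y)e^{(v-1)y}\,\intd y,& G(v)&=\sum_{k\ge0}q_kv^{\min(k,b-1)},\\
R_0&=0,& R_n&=1+\sum_{k=0}^{n-1}q_kR_{n-k},\quad n\ge1 .
\end{align*}
The $R_n$ are the scalar case, at transform argument zero, of the potential used in~\cite{RP}.
The classical formula for the losses (cf.~\cite{Miy}) is
\begin{equation}\label{eq:R}
\ell^\circ=\rho-1+1/R_{b-1}.
\end{equation}
Indeed, the stationary law $\pi$ of $Y$ satisfies $(1-q_0)\pi_{n+1}=\sum_{j\le n}\pi_jq_{n+1-j}$ for $n<K$.
So $\pi_n=(R_{n+1}-R_n)/R_{b-1}$ and $\E I_n=1/R_{b-1}$, and taking means in \eqref{eq:rec} gives \eqref{eq:R}.

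For constant service times, $\sum_nR_nv^n=v/(e^{x(v-1)}-v)$, which yields
\begin{equation}\label{eq:d}
d_b(x)=x-1+\Big(\sum_{i=1}^{b-1}\frac{(-ix)^{b-1-i}}{(b-1-i)!}\,e^{ix}\Big)^{-1}.
\end{equation}

For $\rho<1$, let $M=H_1+\dots+H_\nu$, where all the variables are independent, $\Pb(H_i=k)=q_k/\rho$ and $\Pb(\nu\ge j)=\rho^j$.
Put $\tau_n=\Pb(M\ge n)$. Then
\begin{equation}\label{eq:tau}
(1-q_0)\tau_n=\sum_{k=1}^{n-1}q_k\tau_{n-k}+Q(n),\qquad n\ge1.
\end{equation}
Hence $1-\tau_n=(1-\rho)R_n$, and \eqref{eq:R} gives
\begin{equation}\label{eq:Lo}
\ell^\circ=\frac{(1-\rho)\tau_{b-1}}{1-\tau_{b-1}},\qquad(1-\rho)\tau_{b-1}\le L^\circ\le\tau_{b-1}.
\end{equation}
Finally, for positive $x\ne1$ let $z(x)$ be the positive root other than $1$ of $z=e^{x(z-1)}$.
It exceeds $1$ exactly when $x<1$.

\begin{lem}\label{lem:iid}
\begin{enumerate}
\item[(a)] If $\rho<1$, $v\ge1$ and $G(v)\le1$, then $L^\circ\le G(v)\,v^{1-b}$.
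\item[(b)] If $S\le x$, $v>1$ and $q(v)=1$, then $L^\circ\ge(1-\rho)\,v^{-(b-1+vx)}$.
\item[(c)] With $z=z(x)$,
\[
d_b(x)\le\frac{1-x}{z^{b-1}-1}\quad(x\ne1),\qquad d_b(x)\ge\frac{1-x}{z^{b-1+zx}-1}\quad(x<1),\qquad d_b(1)\ge\frac1{2b}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $n\le b-1$ and suppose that $\tau_j\le v^{-j}$ for $1\le j<n$.
Then \eqref{eq:tau} gives $v^n\tau_n\le(G(v)-q_0)/(1-q_0)\le G(v)\le1$.
Use induction and \eqref{eq:Lo}.

(b) Consider the random walk with step distribution $(q_kv^k)$, and let $W$ be its position when it first exceeds $K$.
Summing over the paths up to this moment gives $\tau_{b-1}=\E v^{-W}$.
Lorden's inequality~\cite{Lor} states that $\E W-K\le\E H^2/\E H$, where $H$ is a step of the walk.
By the integral form of $q$, the step is a mixture of Poisson variables with means at most $vx$, so $\E H^2\le(1+vx)\E H$.
Jensen's inequality now gives $\tau_{b-1}\ge v^{-(b-1+vx)}$.

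(c) For $S=x$ we have $q(z)=1$.
The numbers $f_n=(1-z^{-n})/(1-x)$ therefore satisfy $f_n=1+\sum_{k\ge0}q_kf_{n-k}$.
They are positive for $n\ge1$ and nonpositive otherwise.
By induction $R_n\ge f_n$, and \eqref{eq:R} gives the first bound.
The second follows from \eqref{eq:Lo} and the bound on $\tau_{b-1}$ in (b).
The third is the limit of the second as $x\uparrow1$, because $\log z\sim2(1-x)$.
\end{proof}

\subsection{Underestimation}
\begin{thm}\label{th:U}
For every $b\ge3$, with $d_b$ given by \eqref{eq:d},
\[
V_b\le U_b=\sup_{x>0}\frac{d_b(x)}{h_b(x)}<\infty .
\]
The supremum defining $U_b$ is unchanged if it is restricted to two-state semi-Markov service times with nonsingular $\bm T$, or to finite-state semi-Markov service times with $\operatorname{Cov}(S_i,S_j)=0$ for all $i\ne j$.
Moreover, $U_b\sim\frac e2(b-1)!$ as $b\to\infty$.
\end{thm}
\begin{proof}
Put $u=\sup d_b/h_b\ge1$.
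Lemma~\ref{lem:order} places both $\ell$ and $\ell^\circ$ between $\E h_b(S)$ and $u\,\E h_b(S)$.
So $\ell/\ell^\circ$, and with it $L/L^\circ$, lies in $[1/u,u]$.

\emph{Sharpness.}
Fix $x>0$ and let $p\to0$.
Suppose that $S=x$ with probability $p$, and that otherwise $S$ is bounded by $O(\sqrt p)$.
By \eqref{eq:poi} we have $q_0\to0$, $Q(1)=O(p)$ and $Q(b-1)=p\,h_b(x)+O(p^{b/2})$.
Also $\tau_n\le\tau_1=O(p)$ for $n\ge1$, so the sum in \eqref{eq:tau} is $O(p^2)$.
Since $b\ge3$,
\begin{equation}\label{eq:light}
L^\circ\sim p\,h_b(x).
\end{equation}
In addition $L\sim\ell$, because $\ell\le\rho\to0$.

Take two states with service times $0$ and $x$, and $\bm T=(1-\varepsilon)\bm I+\varepsilon\,(1,1)^T(1-p,p)$ with $0<\varepsilon<1$.
Then $\det\bm T=1-\varepsilon$ and
\begin{equation}\label{eq:two}
\ell\ge p(1-\varepsilon)^{n-1}g_n(x,\dots,x)/n .
\end{equation}
Letting $p\to0$, then $\varepsilon\to0$, then $n\to\infty$ shows that $U_b\ge d_b(x)/h_b(x)$.

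For the uncorrelated example, concatenate i.i.d.\ blocks of length $n$ and choose the phase uniformly.
With probability $p$ a block is $(x,\dots,x)$.
Otherwise one uniformly chosen entry equals $nx(\sqrt p-p)/(1-p)$ and the others are zero.
This is a finite-state semi-Markov sequence, whose state is the current block and the position in it.
Given the phase, every entry has mean $\rho=x\sqrt p$.
The product of two entries of one block has mean $px^2=\rho^2$, and different blocks are independent, so all the covariances vanish.
Here \eqref{eq:light} applies, and $\ell\ge p\,g_n(x,\dots,x)/n$ by superadditivity.
Letting $p\to0$ and then $n\to\infty$ gives the same lower bound.

\emph{Finiteness and asymptotics.}
For $x\ge2$, use $d_b(x)\le x$ and the fact that $h_b(x)/x$ is increasing.
They give $d_b(x)/h_b(x)\le2/h_b(2)\le2e^2\,b!/2^b$.

For $x\le1/4$, apply Lemma~\ref{lem:iid}(a) with $S=x$ and $v=2/x$.
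Here $G(v)\le q(v)\le x(e^2-1)/2\le4x$, so $L^\circ\le8(x/2)^b\le1/2$ and $d_b(x)\le16(x/2)^b$.
Hence $d_b(x)/h_b(x)\le16e^{1/4}\,b!/2^b$.
Both of these ranges contribute $o((b-1)!)$.

For $1/4\le x\le2$, $x\ne1$, put $\theta=\log z(x)$, $n=b-1$ and $\varphi(y)=\sinh(y)/y$.
Then $xe^{\theta/2}=1/\varphi(\theta/2)$ and $z^n-1=n\theta e^{n\theta/2}\varphi(n\theta/2)$.
Lemma~\ref{lem:iid}(c) and \eqref{eq:poi} give
\[
\frac{d_b(x)}{h_b(x)}\le\frac{b!}{b-1}\cdot\frac{e^x(1-x)}{x\theta}\cdot\frac{\varphi(\theta/2)^n}{\varphi(n\theta/2)} .
\]
The middle factor extends continuously to $x=1$, where it equals $e/2$.
The last factor is at most $1$ by Jensen's inequality, since $\varphi$ is the moment generating function of the uniform law on $[-1,1]$.
As $\varphi(y)<e^{|y|}$ for $y\ne0$, this factor tends to $0$ uniformly outside any neighbourhood of $x=1$.
So $u$ is finite and $\limsup U_b/(b-1)!\le e/2$.
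Conversely, $d_b(1)\ge1/(2b)$ and $h_b(1)\sim e^{-1}/b!$, which finishes the proof.
\end{proof}

The factor is large even for small buffers.
For example, $U_{10}\ge1/(20h_{10}(1))>4\cdot10^5$.

\subsection{Overestimation}
\begin{thm}\label{th:V}
As $b\to\infty$,
\[
(b!/V_b)^{1/b}=\log b+1+\log\log2+o(1).
\]
The same holds if the supremum is restricted to periodic sequences with two values.
\end{thm}
\begin{proof}
Put $\beta=\log b+1+\log\log2$.

\emph{Lower bound on $V_b$.}
Let $s$ be the least positive integer with $(s/2e)^s\ge2^{b+1}$, so that $s\sim b\log2/\log b$.
Take the sequence $(1,0,\dots,0)$ with period $s$.
For $j\ge2$ and $i=(j-1)s$, the $j$th term of \eqref{eq:periodic} is at most
\[
\frac{j^{b+i}}{(b+i)!}\le\frac{j^b}{b!}\Big(\frac{ej}{i}\Big)^i\le\frac1{b!}\Big(2^b\Big(\frac{2e}s\Big)^s\Big)^{j-1}\le\frac{2^{1-j}}{b!}.
\]
The first term is at most $1/b!$, so $L\le2/b!$.

For this marginal, $q(1+w)=1$ means $e^w=1+sw$.
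The positive root is $w=\log s+\log\log s+o(1)$, so $v=1+w=\beta+o(1)$.
By Lemma~\ref{lem:iid}(b), $L^\circ/L\ge b!\,v^{-b}e^{-O(\log^2b)}$.
This gives $(b!/V_b)^{1/b}\le\beta+o(1)$.

\emph{Upper bound on $V_b$.}
Fix $\varepsilon>0$ and put $t=\beta-\varepsilon$, so that $e^t=b\,e^{1-\varepsilon}\log2$.
It suffices to prove that for large $b$ every service sequence satisfies
\begin{equation}\label{eq:goal}
L^\circ/L\le2b^2\,b!/t^b .
\end{equation}
All the estimates below are uniform in the sequence.

Define $x>0$ by $\ell=x^b/b!$.
If $x\ge t$, then \eqref{eq:goal} follows from $L^\circ/L\le1+1/\ell$.
So let $x<t$, and put
\[
v=t/x,\qquad m=\log(2b/x),\qquad\delta=b^{-1/2}.
\]
We shall show that services of length near $x$ are too rare, and longer ones far too rare, to make $G(v)$ exceed $1$.
For $a\ge1$ and $1\le k\le b$ we have
\begin{equation}\label{eq:point}
\Pb(N(ax)=b+k-1)\ge\ell\,a^b\,e^{-at-(k-1)m}.
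\end{equation}

We first bound the load.
Let $k=\lceil b/m\rceil$.
If $k\rho\ge3x$, then \eqref{eq:window}, Jensen's inequality and \eqref{eq:point} give $k\ge(3/e)^be^{-3t}$, which is false for large $b$.
Since $x\log(2b/x)$ is increasing on $(0,t)$, we obtain
\begin{equation}\label{eq:load}
\rho\le3xm/b=O(\log^2b/b).
\end{equation}

Next fix $\kappa\in(0,1/2)$ and $\sigma$ such that $e^{-\varepsilon}\log2<\sigma<\log(2-2\kappa)$, and put $p=\Pb(S>(1-\kappa)x)$.
We claim that
\begin{equation}\label{eq:p}
p\le\frac{6m}b,\qquad\text{and}\qquad p\le(1+o(1))\frac{\log b}{\sigma b}\quad\text{if }x\ge\frac1{\log b}.
\end{equation}
The first bound follows from \eqref{eq:load} and Markov's inequality.
For the second, let $k=\lfloor\sigma b/\log b\rfloor$, and let $Z$ count the terms among $S_1,\dots,S_k$ which exceed $(1-\kappa)x$.
By \eqref{eq:window} and \eqref{eq:point},
\[
\Pb(Z\ge2)\le k\,(2-2\kappa)^{-b}e^{2t+km}.
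\]
Here $km\le(\sigma+o(1))b$, so this probability is exponentially small.
Thus $kp=\E Z\le1+k\Pb(Z\ge2)=1+o(1)$, as claimed.

Now write $G(v)=\E\psi(S)$, where
\begin{equation}\label{eq:psi}
\psi(y)=\E\sum_{0\le k<N(y)}v^{\min(k,b-1)},\qquad\psi(ux)\le x\int_0^ue^{(t-x)w}\,\intd w .
\end{equation}
We split this mean into three ranges of $u=S/x$.

(i) The range $u\le1-\kappa$ contributes at most $\rho\,e^{(1-\kappa)t}$, which is $o(1)$ by \eqref{eq:load}.

(ii) The range $1-\kappa<u\le1+\delta$ contributes at most $\Gamma=px\int_0^{1+\delta}e^{(t-x)w}\,\intd w$.
If $x\ge t/2$, then $\Gamma\le2pt\,e^{(1+\delta)t/2}=o(1)$ by \eqref{eq:p}.
If $x<t/2$, then $\Gamma\le(1+o(1))\,px\,e^{t-x}/(t-x)$.
For $x<1/\log b$ this is $O(xm/\log b)=o(1)$.
For the remaining $x$, \eqref{eq:p} gives
\[
\Gamma\le(1+o(1))\,\frac{e^{-\varepsilon}\log2}{\sigma}\;xe^{1-x}\Big(1+\frac{2x}t\Big)\le\frac{e^{-\varepsilon}\log2}{\sigma}+o(1).
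\]
In all cases $\Gamma$ is bounded away from $1$ from below when $b$ is large.

(iii) Let $y=ux$ with $u>1+\delta$, and write $N=N(y)$.
Then $v\psi(y)\le\E[Nv^{\min(N,b)}]$.
Since $N\le b(N-b+1)$ when $N\ge b$,
\[
v\psi(y)\le b\,v^bh_b(y)+b\,e^{-y}\sum_{j<b}\frac{(tu)^j}{j!}
\le b\Big(\frac{t^b}{b!}+\frac{e^{(1+\delta)t}}{(1+\delta)^b}\Big)\frac{h_b(y)}\ell .
\]
The last step uses $v^b\ell=t^b/b!$, $u^j\le u^b(1+\delta)^{j-b}$ and $e^{-y}u^b\le h_b(y)/\ell$.
As $\E h_b(S)\le\ell$, this range contributes $o(1)$ even to $vG(v)$.

Together, (i)--(iii) give $G(v)\le1$ for large $b$.
By (iii) and \eqref{eq:psi} we also have $vG(v)\le o(1)+(1+\delta)t\,e^{(1+\delta)t}\le b^2$.
Lemma~\ref{lem:iid}(a) yields $L^\circ\le b^2v^{-b}=b^2\ell\,b!/t^b$.
Since $\ell\le t^b/b!\le1$, we have $L\ge\ell/2$, and \eqref{eq:goal} follows.
\end{proof}

In particular $V_b^{1/b}\sim b/(e\log b)$, whereas $U_b^{1/b}\sim b/e$.
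The order $b/\log b$ also appears as the best constant in Rosenthal's inequality for the $b$th moment~\cite{JSZ}.
The analogy is natural, since the two lower bounds in Lemma~\ref{lem:order} involve a single term and the mean.

\subsection{Fixed load}
\begin{thm}\label{th:load}
Fix $\rho\in(0,1)$, put $z=z(\rho)$, and let $\eta\in(0,1)$ solve $\eta e^{1-\eta}=1/z$.
There are positive constants $c,C$, depending only on $\rho$, such that for all large $b$
\[
c\,\frac{z^b}b\le U_b(\rho)\le C\,\frac{z^b}b,\qquad
c\,\frac{z^b}{b^{\lfloor1/\eta\rfloor+1}}\le V_b(\rho)\le C\,z^b\Big(\frac{\log^4b}b\Big)^{\lceil1/\eta\rceil}.
\]
In particular, $V_b(\rho)=z^b\,b^{-\lceil1/\eta\rceil+o(1)}$ whenever $1/\eta$ is not an integer.
Both lower bounds are achieved by finite-state semi-Markov service times with nonsingular $\bm T$.
\end{thm}
\begin{proof}
The constants may change from line to line.
The function $f(v)=v-e^{\rho(v-1)}$ is concave, vanishes at $1$ and $z$, and has $f'(z)=1-\rho z<0$.
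The function $\Phi(u)=u-1-\log u$ decreases on $(0,1)$, and $\Phi(\eta)=\log z$.

\emph{Lower bound on $U_b(\rho)$.}
Use the two-state chain of Theorem~\ref{th:U} with $p=1/b$ and service times $(\rho-2p)/(1-p)$ and $2$.
Since $d_b(2)\ge1$, \eqref{eq:two} gives $\ell\ge1/(2b)$ for small $\varepsilon$.
For $v=z-C/b$ with $C$ large enough,
\[
\E e^{(v-1)S}\le e^{\rho(v-1)}+e^{2z}/b\le v .
\]
So $G(v)\le q(v)\le1$, and $L^\circ\le v^{1-b}=O(z^{-b})$ by Lemma~\ref{lem:iid}(a).

\emph{Upper bound on $U_b(\rho)$.}
Put $y=(1+\rho)/2$ and $\mu=\E(S-y)^+\le\rho$.
Lemma~\ref{lem:order} gives $\ell\le d_b(y)+\mu$, and $d_b(y)$ is exponentially small by Lemma~\ref{lem:iid}(c).

Let $S'$ equal $y$ with probability $\mu/y$, and otherwise the value $a\in[0,\rho]$ which makes $\E S'=\rho$.
Then $\E(S'-u)^+$ equals $\rho-u$ for $u\le a$, is at most $\mu$ for $a\le u\le y$, and vanishes for $u\ge y$.
So $S'$ is smaller than $S$ in the convex order.
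By the convexity of $g_n$, replacing $S$ by $S'$ does not increase $L^\circ$.

Let $v>1$ solve $\E e^{(v-1)S'}=v$.
Taylor's formula at $\rho$ gives
\[
f(v)\ge\tfrac12(v-1)^2\operatorname{Var}S'\ge c\mu(v-1)^2 .
\]
Also $f(v)\le(\rho z-1)(z-v)$ by concavity.
Hence $v\le z-c\mu$ if $v\ge(1+z)/2$, and the same bound is immediate for smaller $v$.
Lemma~\ref{lem:iid}(b) gives $L^\circ\ge cz^{-b}e^{c\mu b}$.
Therefore $L/L^\circ\le Cz^b(d_b(y)+\mu e^{-c\mu b})\le Cz^b/b$.

\emph{Lower bound on $V_b(\rho)$.}
Let $r=\lfloor1/\eta\rfloor+1$ and fix $\eta_0\in(1/r,\eta)$.
For the sequence $(\eta_0b,0,\dots,0)$ with period $b$, \eqref{eq:periodic} and the Chernoff bound give
\[
\ell\le C\sum_{j\ge1}e^{-jb\Phi(\eta_0)}=O(z^{-b}).
\]
Use this sequence for a fraction $1/b$ of the services, and the constant $\rho'=(b\rho-\eta_0)/(b-1)$ for the rest.
Since $\rho'=\rho+O(1/b)$, Lemma~\ref{lem:iid}(c) gives $d_b(\rho')=O(z^{-b})$.
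Alternating long enough stretches, we get a periodic sequence with load $\rho$, with $\ell=O(z^{-b})$ and with $\Pb(S=\eta_0b)=b^{-2}$.

For its marginal, $Q(\lceil b/r\rceil)\ge b^{-2}(\eta_0b-\lceil b/r\rceil)\ge c/b$.
The event $\{\nu\ge r,\ H_1,\dots,H_r\ge b/r\}$ thus has probability at least $(c/b)^r$, and $L^\circ\ge cb^{-r}$ by \eqref{eq:Lo}.

\emph{Upper bound on $V_b(\rho)$.}
Now let $r=\lceil1/\eta\rceil\ge2$.
As $L^\circ/L\le1+1/\ell$, we may assume that $\ell\le b^rz^{-b}$.
Lemmas~\ref{lem:order} and~\ref{lem:iid}(c) give $L\ge cz^{-b}$, so it remains to prove that $\tau_{b-1}=O((\log^4b/b)^r)$.

Choose $\eta<\eta_1<\eta_2<1/(r-1)$.
Convexity of $h_b$ and Stirling's formula give
\[
\ell\ge\E h_b(S)\ge\Pb(N(\eta_1b)=b)\,\E(S-\eta_1b)^+\ge cb^{-1/2}e^{-b\Phi(\eta_1)}\,\E(S-\eta_1b)^+ .
\]
Since $\Phi(\eta_1)<\log z$, the mean $\E(S-\eta_1b)^+$ is exponentially small.
For every $y\ge0$ we have
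\begin{equation}\label{eq:Q}
Q(n)\le\E(N(y)-n)^++\E(S-y)^+,
\end{equation}
so $Q(\lceil\eta_2b\rceil)$ is exponentially small too.

Next we bound the services of intermediate length.
Put $n=\lceil b/\log^2b\rceil$, $k=\lceil b/(\rho z-1)\rceil$ and $y=\rho k+C_1\log b$, where $C_1=(r+3)/(z-1)$.
Since $e^{(z-1)\rho k}=z^k$ and $zy=b+k+O(\log b)$, for large $b$ we have
\[
\Pb(N(y)=b+k-2)=z^{2-b}\,b^{r+3}\,\Pb(N(zy)=b+k-2)\ge b^{r+2}z^{-b}\ge b^2\ell .
\]
Let $j\in\{0,n\}$.
Because $\Pb(N(j)\ge j)\ge1/2$, the convex function $w\mapsto\E(N(w)-b-k-j+2)^+$ has slope at least $b^2\ell/2$ at $w=y+j$.
Applying \eqref{eq:window} to $k+j$ services gives
\[
\E(\Sigma_{k+j}-j-y)^+\le2(k+j)/b^2\le1 .
\]
By stationarity,
\[
\rho k+\E(\Sigma_n-n)^+=\E\max\{\Sigma_k,\ \Sigma_{k+n}-n\}\le y+2 .
\]
Since $\sum_{i\le n}(S_i-n)^+\le(\Sigma_n-n)^+$, it follows that $\E(S-n)^+\le(C_1\log b+2)/n$.
Then \eqref{eq:Q} gives $Q(2n)=O(\log^3b/b)$.

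Finally, let $j_0=\lceil r\log b/\log(1/\rho)\rceil$.
Suppose that $\nu\le j_0$, that all of $H_1,\dots,H_{j_0}$ are below $\eta_2b$, and that fewer than $r$ of them reach $2n$.
Then $M\le(r-1)\eta_2b+2nj_0<b-1$ for large $b$.
Therefore
\[
\tau_{b-1}\le b^{-r}+\frac{j_0\,Q(\lceil\eta_2b\rceil)}\rho+\Big(\frac{j_0\,Q(2n)}\rho\Big)^r=O\Big(\Big(\frac{\log^4b}b\Big)^r\Big).\qedhere
\]
\end{proof}

The power of $b$ in $V_b(\rho)$ is thus a step function of the load.
It is $-3$ at $\rho=0.9$, where $z\approx1.23$, and $-9$ at $\rho=0.5$, where $z\approx3.51$.
There is no exponential effect for $\rho\ge1$.
By Lemmas~\ref{lem:order} and~\ref{lem:iid}(c) and formula \eqref{eq:R}, both factors are at most $2b+1$ at $\rho=1$, and at most $\rho/(\rho-1)$ for $\rho>1$.

\section{Conclusions and Future Work}\label{sec:cons}
Treating the service times of a finite Poisson queue as independent changes the loss ratio by a factor which is bounded in terms of the capacity alone.
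We found the best bound exactly for underestimation, and up to a factor $e^{o(b/\log b)}$ for overestimation.
At a fixed load below one, the worst error in either direction grows at the exponential rate at which the $M/D/1/b$ loss ratio decays.

The exact value of $V_b$ remains open, as does the power of $b$ in $V_b(\rho)$ when $1/\eta$ is an integer.
Our examples of overestimation use a number of states which grows with $b$, and we do not know the worst case for a fixed number of states.
The proofs rely on Poisson input, so the corresponding factors for the $MAP/SM/1/b$ model of~\cite{RJP} will need further ideas.

\begin{thebibliography}{99}
\bibitem{Haj} B.~Hajek. Extremal splittings of point processes. \emph{Math. Oper. Res.}, 10:543--556, 1985.
\bibitem{JSZ} W.~B. Johnson, G.~Schechtman, and J.~Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. \emph{Ann. Probab.}, 13:234--253, 1985.
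\bibitem{KMS} K.~Kumaran, M.~Mandjes, and A.~Stolyar. Convexity properties of loss and overflow functions. CWI Report PNA-R0207, 2002.
\bibitem{LMT} M.~Livny, B.~Melamed, and A.~K. Tsiolis. The impact of autocorrelation on queuing systems. \emph{Management Sci.}, 39:322--339, 1993.
\bibitem{Loc} R.~M. \L{}ochowski. On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions. \emph{Colloq. Math.}, 132, 2013.
\bibitem{Lor} G.~Lorden. On excess over the boundary. \emph{Ann. Math. Statist.}, 41:520--527, 1970.
\bibitem{Miy} M.~Miyazawa. Complementary generating functions for the $M^X/GI/1/k$ and $GI/M^Y/1/k$ queues and their application to the comparison of loss probabilities. \emph{J. Appl. Probab.}, 27, 1990.
\bibitem{MS} M.~Miyazawa and J.~G. Shanthikumar. Monotonicity of the loss probabilities of single server finite queues with respect to convex order of arrival or service processes. \emph{Probab. Engrg. Inform. Sci.}, 5, 1991.
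\bibitem{RJP} K.~Rusek, L.~Janowski, and Z.~Papir. Transient and stationary characteristics of a packet buffer modelled as an $MAP/SM/1/b$ system. \emph{Int. J. Appl. Math. Comput. Sci.}, 24:429--442, 2014.
\bibitem{RP} K.~Rusek and Z.~Papir. New look at finite single server queue with Poisson input and semi-Markov service times. arXiv:1806.05462, 2018.
\bibitem{SI} S.~Shioda and D.~Ishii. Monotonicity results for single-server finite-capacity queues with respect to directionally convex order. \emph{Probab. Engrg. Inform. Sci.}, 18, 2004.
\bibitem{Tch} A.~H. Tchen. Inequalities for distributions with given marginals. \emph{Ann. Probab.}, 8:814--827, 1980.
\end{thebibliography}

\end{document}
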